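# A Trichotomy for Survival Probabilities in History Sensitive Cascades

Claude

*Autonomous unpublished manuscript*

## Abstract

In the history sensitive cascade model of Tsikhanovich and Smilyanov, an active node keeps trying to activate its neighbors. We let its chance of success depend on how long it has been trying, so that the edges carry independent positive delays with a common law $\nu$. For every $\nu$ that is not a point mass, we classify the problem of approximating, with relative error, the probability that a given node is still inactive at a deadline.

If the hazard rate of $\nu$ is nondecreasing in continuous time, there is a fully polynomial randomized approximation scheme on all directed graphs. If $\nu$ lives on a lattice and its hazard is nondecreasing along the lattice, as in the original model, then the problem with unary deadlines is equivalent to two-terminal unreliability in acyclic networks, which is #BIS-hard. Both statements assume that $\nu$ can be evaluated efficiently. For every other $\nu$, it is NP-hard to come within a factor exponential in the size of the graph, even at one fixed deadline.

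## 1 Introduction

This paper is about the nodes that a network diffusion fails to reach. Some nodes start out *active*, and activity spreads along the edges at random. We say that a node *survives* until time $t$ if it is still inactive then.

Survival is often the event of interest. It is the failure of a broadcast to arrive on time, or the escape of a patient from an epidemic. Its probability is also the likelihood of a negative test, which is needed to compare hypotheses about where an outbreak began. This probability can be exponentially small, and simulation then says nothing about its order of magnitude.

Tsikhanovich and Smilyanov [TS09] study the History Sensitive Cascade Model (HSCM), in which a failed attempt at activation is followed by further attempts. Their main open question concerns the complexity of finding the probability that a node is active at a given time. They ask for approximation algorithms, and they report three unsuccessful attempts to prove NP-hardness.

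Once attempts are repeated, their chance of success may change with the history. A message can become more persuasive with repetition, or its audience can tire of it. This leads to the following question:

- For which kinds of history dependence can survival probabilities be approximated efficiently on every network?

We consider every law of the positive delay between a node's activation and its first successful attempt on an edge, apart from constant delays. Delays are independent and identically distributed. The answer depends on the *hazard*, which is the chance of succeeding now given that all earlier attempts failed.

1. If time is continuous and the hazard never decreases, there is a fully polynomial randomized approximation scheme (FPRAS).
2. If time moves in steps and the hazard never decreases, the problem with unary deadlines is equivalent to two-terminal unreliability in acyclic networks.
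3. In all other cases, approximation is NP-hard, however slight the decrease in hazard.

The first two statements need a mild computability assumption on the law (Definition 5). The third needs none. For non-lattice laws that can be evaluated efficiently, nondecreasing hazard is therefore the exact boundary of tractability unless NP = RP. The second case contains the original HSCM. We identify it with a known #BIS-hard problem, whose exact complexity we do not settle.

The algorithm also handles any number of negative observations. We show that, for exponential delays with edge-dependent rates, adding one positive observation makes approximation NP-hard.

## 2 Related Works

In the *Independent Cascade Model* [KKT03] each edge is tried once. In the HSCM [TS09] it is tried at every step with the same probability. *Continuous-time cascades* [GBS11] use delay laws such as the exponential, Rayleigh and power laws. All of these are forms of first-passage percolation [HW65]. Exact evaluation contains two-terminal reliability, which is #P-hard [Val79, PB83]. Ando [And26] studies the complexity of computing path length distributions for identically distributed lengths.

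*Two-terminal reliability* has an FPRAS on acyclic networks [ACJR21, FG24] and, by recent work of Feng, Fu and Guo [FFG26], on all networks. Unrolling time therefore gives an FPRAS for the activation probability in the HSCM with unary deadlines. This gives no relative approximation of the complementary probability.

*Two-terminal unreliability* is at least as hard to approximate as #BIS, the number of independent sets in a bipartite graph [DGGJ04], even on acyclic networks [FG24]. Whether it is NP-hard is left open in [FFG26]. No FPRAS for #BIS is known, but Liu and Yin [LY26] approximate it in time $\exp(\widetilde O(n^{1/3}))$. The shape of our classification recalls the trichotomy for Boolean counting problems in [DGJ10].

Our algorithm combines classical ingredients. A variable with increasing hazard is a concave function of an exponential variable [BP75], and such variables behave well under concave increasing maps [Sav85]. Log-concave functions can be integrated in polynomial time [DFK91, AK91]. Our main contribution is to show that, outside the lattice case, this argument covers every tractable law.

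The closest hardness results concern deterministic interdiction. Lengthening a shortest path at linear cost is a flow problem [FH77], while *length-bounded cut* is hard to approximate, by a reduction from vertex cover [BEH+10]. The latter result essentially gives our hardness theorem for the Independent Cascade Model. We also start from vertex cover. To handle an arbitrary law, we build the gadgets from the law itself by means of the renewal theorem.

## 3 Problem Definitions

Graphs are directed and have no loops or parallel edges. A graph is *symmetric* if it contains the reverse of each edge. We write $|G|=|V|+|E|$, and logarithms are natural.

**Definition 1. Cascade with Delay Law $\nu$.** Let $\nu$ be a probability law on $(0,\infty]$. Given a graph $G=(V,E)$ and a seed set $A\subseteq V$, give each edge an independent delay with law $\nu$. The activation time $T_v$ is the least total delay of a path from $A$ to $v$, or $\infty$ if there is no such path.

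Let $X$ have law $\nu$. When delays are integers, $w_j=P(X=j\mid X\ge j)$ is the success probability of the $j$th attempt. The HSCM with constant weight $w$ has $w_j=w$ for all $j$. The Independent Cascade Model has $w_1=w$ and $w_j=0$ afterwards.

The *cumulative hazard* of $\nu$ is
$$H(x)=-\log P(X\ge x)\in[0,\infty].$$
It vanishes for $x\le0$. It is nondecreasing and left-continuous, and hence lower semicontinuous.

From now on $\nu$ is not a point mass. Let $\Gamma$ be the smallest closed additive subgroup of $\mathbb R$ with $P(X\in\Gamma\cup\{\infty\})=1$. Then either $\Gamma=\mathbb R$, or $\Gamma=d\mathbb Z$ for some $d>0$. We call $H$ *convex on $\Gamma$* if, for all $a<b<c$ in $\Gamma$ with $H(c)<\infty$, the value $H(b)$ lies on or below the chord of $H$ from $a$ to $c$.

**Definition 2. The Three Classes.** The law $\nu$ is of

- *class I* if $\Gamma=\mathbb R$ and $H$ is convex;
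- *class II* if $\Gamma=d\mathbb Z$ and $H$ is convex on $\Gamma$;
- *class III* if $H$ is not convex on $\Gamma$.

In class II we choose the unit of time so that $d=1$. Convexity then says that $w_1\le w_2\le\cdots$.

### 3.1 Survival Problem

**Definition 3. Survival Problem.** Fix $\nu$. Given $G$, $A$, a vertex $v$ and a rational deadline $t\ge0$, approximate
$$S(G,A,v,t)=P(T_v>t).$$

In the notation of [TS09], this is $1-VAP(G,v,A,t)$. An FPRAS returns a value within a factor $1\pm\epsilon$ with probability at least $3/4$, in time polynomial in the input length and $1/\epsilon$. With a binary deadline the answer may be too small to write out, so we allow outputs of the form $ze^{-r}$ with $z$ and $r$ rational.

**Definition 4. Acyclic Unreliability Problem.** Given an acyclic graph with terminals $s$ and $v$, in which each edge $e$ fails independently with rational probability $f_e$, approximate the probability that every $s$–$v$ path contains a failed edge.

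Two approximation problems are *equivalent* if there are approximation-preserving reductions [DGGJ04] in both directions.

### 3.2 Access to the Delay Law

For a convex $H$ that is not identically zero, define
$$Q(x)=\sup\{y:H(y)\le x\},\qquad x\ge0 .$$

**Definition 5. Efficient Presentation.** A law of class I is *efficiently presented* if both of the following can be done in polynomial time:

- given rationals $x\ge0$ and $\zeta>0$ in binary, compute $Q(x)$ within $\zeta$;
- given a rational $y\ge0$, either report that $P(X>y)=0$ or find a rational $R\ge1$ with $Q(R)\ge y+1/R$.

A law of class II is *efficiently presented* if a rational approximation of $P(X>j)$ with relative error $\zeta$ can be computed in time polynomial in $j$ and $1/\zeta$.

With rational parameters, the exponential, uniform and geometric laws are efficiently presented. So are the Weibull laws of shape at least $1$.

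## 4 Solutions

**Theorem 1.** *Let $\nu$ be a law on $(0,\infty]$ that is not a point mass.*

1. *If $\nu$ is of class I and efficiently presented, the Survival Problem has an FPRAS, even with $t$ in binary.*
2. *If $\nu$ is of class II and efficiently presented, the Survival Problem with $t$ in unary is equivalent to the Acyclic Unreliability Problem. In particular, it is #BIS-hard.*
3. *If $\nu$ is of class III, there are a rational $t$ and a constant $\gamma_\nu>0$ such that approximating $S(G,\{s\},v,t)$ within a factor $e^{\gamma_\nu|G|}$ is NP-hard. This holds on acyclic graphs, and it also holds on symmetric graphs.*

We prove the three parts in Sections 4.1–4.3.

### 4.1 Class I Has an FPRAS

**Lemma 1.** *If $H$ is convex and not identically zero, then $Q$ is finite, nonnegative, nondecreasing and concave. If $\xi$ is exponential with mean $1$, then $Q(\xi)$ has law $\nu$.*

*Proof.* Such an $H$ tends to infinity, so $Q$ is finite. It is clearly nonnegative and nondecreasing. By lower semicontinuity, $y\le Q(x)$ holds exactly when $H(y)\le x$. The set of these pairs $(x,y)$ is convex, so $Q$ is concave. Finally, $P(Q(\xi)\ge y)=P(\xi\ge H(y))=e^{-H(y)}$. □

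We use the following standard facts. Suppose that a convex body in $\mathbb R^m$ is given by a weak membership oracle, an inner ball and an outer ball. Then each of these tasks takes time polynomial in $m$, $1/\delta$ and the encoding length of the data:

- estimating its volume within a factor $1\pm\delta$, with probability $1-\delta$ [DFK91];
- sampling from it within total variation $\delta$ of uniform [DFK91, KLS97];
- finding a point within $\delta$ of it that minimizes a given linear function up to $\delta$ [GLS88, Section 4.3].

We prove a statement that allows different laws on different edges, and many observations.

**Theorem 2.** *Suppose that the delays are independent, that each has a convex cumulative hazard which is not identically zero, and that the corresponding functions $Q_e$ can be evaluated in polynomial time. We are given $G$, $A$, pairs $(v_i,t_i)$, and a rational $R\ge1$ such that the delays $Q_e(R)$ give $T_{v_i}\ge t_i+1/R$ for all $i$. Then*
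$$S=P(T_{v_i}>t_i\text{ for all }i)$$
*has an FPRAS. The delays conditioned on this event can be sampled within total variation $\epsilon$ in time polynomial in the input length and $1/\epsilon$.*

*Proof.* Discard each $v_i$ that is unreachable from $A$. If none remains, there is no conditioning. Otherwise let $m=|E|$, and for $x\in[0,\infty)^m$ put
$$f(x)=\min_i\ \min_{\mathcal P:\,A\to v_i}\Big(\sum_{e\in\mathcal P}Q_e(x_e)-t_i\Big),$$
where $\mathcal P$ ranges over paths. By Lemma 1, $f$ is concave and nondecreasing. It can be evaluated to any precision by a shortest path computation. The set $K=\{x\ge0:f(x)\ge0\}$ is convex and closed upwards.

Since $f(R\mathbf 1)\ge1/R$, monotonicity and concavity give
$$f(x+c\mathbf 1)\ge(1-c/R)f(x)+c/R^2\qquad(0\le c\le R).\tag{1}$$
Thus $\{f=0\}$ meets each line in direction $\mathbf 1$ at most once, and so it has measure zero. Writing $|x|=\sum_e x_e$, we get
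$$S=\int_K e^{-|x|}\,dx.$$

Inequality (1) also supplies a weak membership oracle. Evaluating $f(x)$ within a small $\zeta$ shows either that $x\notin K$ or that $f(x)\ge-2\zeta$. In the second case, $x+2\zeta R^2\mathbf 1\in K$. Testing $|x|$ as well gives an oracle for each slice $K_r=K\cap\{|x|\le r\}$.

Let $\delta$ be a small constant multiple of $\epsilon$. The slice $K_{2mR}$ contains the cube $[R,2R]^m$. We minimize $|x|$ over it and shift the result slightly upwards. This gives $x_0\in K$ with $|x_0|\le\inf_K|x|+\delta$. Set
$$r_j=|x_0|+j\delta\quad(1\le j\le J),\qquad J=\big\lceil 2(m+\log(1/\delta))/\delta\big\rceil .$$
Each $K_{r_j}$ contains the cube $x_0+[0,\delta/m]^m$, so its volume can be estimated.

The map $x\mapsto(x+x_0)/2$ sends $K$ into $K$. Hence
$$S\ge2^{-m}\int_K e^{-(|x|+|x_0|)/2}\,dx\ge2^{-m}e^{J\delta/2}\int_{K\setminus K_{r_J}}e^{-|x|}\,dx .$$
The part of $K$ outside $K_{r_J}$ therefore contributes at most $\delta S$.

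Put $c_j=e^{-r_j}-e^{-r_{j+1}}$ for $j<J$, and $c_J=e^{-r_J}$. For $x\in K_{r_J}$, the sum $\sum_j c_j\mathbf 1[x\in K_{r_j}]$ equals $e^{-r_j}$ for the least $j$ with $r_j\ge|x|$. It lies between $e^{-|x|-2\delta}$ and $e^{-|x|}$. Consequently
$$(1-3\delta)S\le\sum_{j=1}^J c_j\operatorname{vol}(K_{r_j})\le S.$$
Estimating the $J$ volumes gives the FPRAS. To sample, choose $j$ in proportion to its estimated term, draw a nearly uniform $x\in K_{r_j}$, and return the delays $Q_e(x_e)$. The same bounds show that the total variation error is $O(\delta)$. □

*Proof of Theorem 1(1).* Let $\ell$ be the least number of edges on a path from $A$ to $v$. The cases $\ell=0$ and $\ell=\infty$ are trivial. If $P(X>t/\ell)=0$, the answer is $0$. Otherwise Definition 5 provides $R$ with $\ell Q(R)\ge t+1/R$, and Theorem 2 applies. □

### 4.2 Class II Is Equivalent to Acyclic Unreliability

*Proof of Theorem 1(2).* As a function of one failure probability $f_e$, unreliability has the form $a+bf_e$ with $a,b\ge0$. So if each of $m$ failure probabilities changes by a factor within $e^{\pm\epsilon/m}$, unreliability changes by a factor within $e^{\pm\epsilon}$. In both reductions it therefore suffices to approximate the failure probabilities.

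*From survival to unreliability.* Let $a_0=1$, and for $j\ge1$ set
$$a_j=\frac{P(X>j)}{P(X>j-1)},\qquad f_j=\frac{a_j}{a_{j-1}},$$
reading $0/0$ as $0$. Convexity says that $a_j$ is nonincreasing. Thus $f_j\in[0,1]$ and $f_1\cdots f_j=a_j$.

We may take $t$ to be an integer. Create vertices $(u,\tau)$ for $u\in V$ and $0\le\tau\le t$, with edges $(u,\tau)\to(u,\tau+1)$ that never fail. For each $uu'\in E$ and each $j\ge1$, add the edges $(u,\tau)\to(u',\tau+j)$ with failure probability $f_j$. Join a new source to $A\times\{0\}$ by edges that never fail.

Let $T'_u$ be the first layer in which a copy of $u$ is reached, and condition on the layers before $\tau$. A vertex $u'$ that has not been reached stays unreached in layer $\tau$ with probability
$$\prod_{u:\ uu'\in E,\ T'_u<\tau}\ \prod_{j=1}^{\tau-T'_u}f_j=\prod_{u:\ uu'\in E,\ T'_u<\tau}a_{\tau-T'_u},$$
independently of the other vertices. The cascade has the same transitions, because its history reveals only that such an edge $uu'$ has delay at least $\tau-T_u$. Hence $S(G,A,v,t)$ is the probability that $(v,t)$ is not reached.

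*From unreliability to survival.* We may assume that no $s$–$v$ path consists of edges that never fail. The unreliability is then at least $U_0=\prod_{f_e>0}f_e$.

Number the vertices in topological order. Subdivide each edge from $i$ to $j$ into $j-i$ edges. One of them keeps the original failure probability and the others never fail. All $s$–$v$ paths now have the same number $\ell$ of edges. Let $m$ be the new number of edges, and raise each zero failure probability to $\epsilon U_0/m$. This changes the answer by at most $\epsilon U_0$.

Let $\alpha$ be the least value of $X$, and let $p=P(X=\alpha)\in(0,1)$. Take the least $k\ge2$ with $-\log(1-p^k)\le\epsilon/m$. Replace each edge $e$ by $J_e$ internally disjoint paths of $k$ edges, where $J_e\ge0$ is an integer within $1$ of $\log f_e/\log(1-p^k)$. Since $p^k=\Omega(\epsilon/m)$, the new graph has polynomial size.

The probability that none of these $J_e$ paths has delay $\alpha k$ is $(1-p^k)^{J_e}$, which is within a factor $e^{\pm\epsilon/m}$ of $f_e$. Moreover, $T_v>\alpha k\ell$ holds exactly when no $s$–$v$ path has delay $\alpha$ on every edge. So survival at the deadline $\alpha k\ell$ approximates the unreliability within $1\pm O(\epsilon)$. The #BIS-hardness follows from [FG24]. □

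### 4.3 Class III Is NP-hard

Survival requires many delays to be long, and making one delay at least $x$ costs $H(x)$ in log-probability. If $H$ is not convex, then under a suitable linear reward an edge prefers two separated lengths to every length between them. We use this choice to select an endpoint of an edge in a vertex cover instance.

#### 4.3.1 An Edge with Two Preferred Lengths

**Lemma 2.** *If $\nu$ is of class III, there are $y,h\in\Gamma$ with $0<h\le y$ and $H(y+h)<\infty$, and there is $\lambda>0$, such that*
$$\psi(r)=H(y+r)-H(y-h)-\lambda(r+h)$$
*vanishes at $r=\pm h$ and is positive on $\Gamma\cap(-h,h)$.*

*Proof.* If $\Gamma=d\mathbb Z$, convexity fails at three consecutive points $y-d,y,y+d$. Then $H(y)>0$, so $y\ge d$, and we take $h=d$.

If $\Gamma=\mathbb R$, take $a<b<c$ with $H(c)<\infty$ and $H(b)>g(b)$, where $g$ is the chord from $a$ to $c$. Then $b>0$. If $a<0$, replacing $a$ by $0$ only lowers the chord on $[0,c]$, so assume $a\ge0$. The set $\{H\le g\}$ is closed. Let $y-h$ be its largest point in $[a,b]$ and $y+h$ its smallest point in $[b,c]$. Strictly between these points $H>g$, while the chord of $H$ joining them lies on or below $g$.

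In both cases let $\lambda$ be the slope of the chord from $y-h$ to $y+h$. It is positive because $H(y+h)\ge H(y)$ and $H(y)$ lies strictly above that chord. □

#### 4.3.2 Ramps and Walls

Let $Y_k$ be a sum of $k$ independent delays, and put $H_k(x)=-\log P(Y_k\ge x)$. A *bundle* joins two vertices by internally disjoint paths, with $n_k$ paths of $k$ edges for finitely many $k\ge2$. Its *cost* is
$$C(x)=\sum_k n_kH_k(x).$$
Thus $e^{-C(x)}$ is the probability that all its paths have delay at least $x$. A *link* is either a bundle or a single edge, which has cost $H$. All costs are nonnegative and nondecreasing.

**Lemma 3.** *Let $B,\theta,R,\zeta>0$. For every sufficiently large $L\in\Gamma$, there is a bundle with*
$$|C(L+r)-Be^{\theta r}|\le\zeta\qquad\text{for all }r\in\Gamma\cap[-R,R].$$

*Proof.* Let $\varphi=\mathbb E\,e^{-\theta X}\in(0,1)$. Consider the tilted law $\tilde\nu(dx)=\varphi^{-1}e^{-\theta x}\nu(dx)$ on $(0,\infty)$. It has a finite exponential moment and a mean $\mu>0$, and it generates the same group $\Gamma$. By Jensen's inequality,
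$$\theta\mu\le\log\tilde{\mathbb E}\,e^{\theta X}=\log\frac{P(X<\infty)}{\varphi}\le\log\frac1\varphi .$$
Since $\nu$ is not a point mass, one of these inequalities is strict. Choose $a,b$ with
$$\frac{\theta}{\log(1/\varphi)}<a<\frac1\mu<b.$$

Define
$$g_k(x)=e^{-\theta x}\varphi^{-k}P(Y_k<x)=\tilde{\mathbb E}\big[e^{-\theta(x-Y_k)};\,Y_k<x\big]\le1 .$$
Apply the key renewal theorem [Fel71, Section XI.1] to $\tilde\nu$ and the function $u\mapsto e^{-\theta u}\mathbf 1[u>0]$. As $x\to\infty$ in $\Gamma$, it gives
$$\sum_{k\ge0}g_k(x)\longrightarrow\rho>0.\tag{2}$$
Here $\rho=1/(\theta\mu)$ if $\Gamma=\mathbb R$, and $\rho=(d/\mu)\sum_{j\ge1}e^{-\theta dj}$ if $\Gamma=d\mathbb Z$.

Let $I$ be the set of integers in $[aL,bL]$. All limits below are as $L\to\infty$, uniformly over $|x-L|\le R$.

The terms of (2) outside $I$ sum to $o(1)$. To see this, fix $a'\in(a\mu,1)$. For $k<aL$,
$$g_k(x)\le\tilde P\big(Y_{\lceil aL\rceil}>a'L\big)+e^{-\theta(x-a'L)}=e^{-\Omega(L)}$$
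by a Chernoff bound. For $k>bL$, a second Chernoff bound gives $g_k(x)\le\tilde P(Y_k<L+R)=e^{-\Omega(k)}$.

For $k\in I$, our choice of $a$ gives $e^{\theta L}\varphi^k\to0$ uniformly. Hence $P(Y_k<x)\le e^{\theta x}\varphi^k\to0$, and so $H_k(x)=(1+o(1))P(Y_k<x)$. Set
$$n_k=\big\lceil(B/\rho)\,e^{-\theta L}\varphi^{-k}\big\rceil\qquad(k\in I).$$
These numbers tend to infinity, so rounding changes them by a factor $1+o(1)$. Therefore
$$C(L+r)=(1+o(1))\frac B\rho\,e^{\theta r}\sum_{k\in I}g_k(L+r)=(1+o(1))Be^{\theta r}. \qquad\square$$

Below, $\eta$ is a tolerance that is positive if $\Gamma=\mathbb R$ and is **zero** if $\Gamma=d\mathbb Z$.

**Lemma 4.** *Fix $\zeta,R>0$.*

1. *For each $\kappa>0$ there is a constant $B_\kappa>0$ with the following property. For every large $L\in\Gamma$ there is a bundle, called a ramp of slope $\kappa$ at $L$, with $|C(L+r)-B_\kappa-\kappa r|\le\zeta$ for all $r\in\Gamma\cap[-R,R]$.*
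2. *Fix $M>0$ and $\eta$. For every large $L\in\Gamma$ there is a bundle, called a wall at $L$, with $C(L+r)\le\zeta$ for $r\le0$, and $C(L+r)\ge M$ for all $r\in\Gamma$ with $r>\eta$.*

*Proof.* For a ramp, choose $\theta$ so small that $(\kappa/\theta)e^{\theta r}$ is within $\zeta/2$ of $\kappa/\theta+\kappa r$ on $[-R,R]$. Apply Lemma 3 with $B=B_\kappa=\kappa/\theta$ and error $\zeta/2$.

For a wall, let $r_0=\eta$ if $\Gamma=\mathbb R$, and $r_0=d$ otherwise. Apply Lemma 3 on $[-r_0,r_0]$ with $B=\zeta/2$, error $\zeta/2$, and $\theta$ so large that $Be^{\theta r_0}\ge M+\zeta$. Then $C(L)\le\zeta$ and $C(L+r_0)\ge M$. Monotonicity gives the rest. □

#### 4.3.3 Encoding Vertex Cover

We use the following consequence of the PCP theorem [PY91, ALM+98]. There are constants $\Delta$ and $\gamma\in(0,1)$ for which this problem is NP-hard: given an undirected graph $F$ with $n$ vertices and maximum degree at most $\Delta$, and an integer $k\le n$, distinguish $\operatorname{vc}(F)\le k$ from $\operatorname{vc}(F)\ge k+\gamma n$. Here $\operatorname{vc}(F)$ is the size of a smallest vertex cover. Let $m\le\Delta n/2$ be the number of edges of $F$.

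Take $y,h,\lambda,\psi$ from Lemma 2. Choose constants in the following order. None of them depends on $F$.

1. Set $\beta=\gamma/8$ and $c=\min\{\psi(r):r\in\Gamma,\ |r|\le(1-\beta)h\}$. Lower semicontinuity gives $c>0$.
2. Set $\kappa=c/h$ and $\zeta=c\gamma/(24(\Delta+1))$.
3. Choose $\eta$ so that $5\eta\le\beta h$, $\ 3\eta\max(\kappa,\lambda)\le\zeta$, and $\psi\ge-\zeta$ on $\Gamma\cap[-h-7\eta,\,h+7\eta]$. If $\Gamma=\mathbb R$, a small positive $\eta$ works by lower semicontinuity. Otherwise $\eta=0$ works.
4. Obtain $B_\kappa$ and $B_\lambda$ from Lemma 4 with $R=2h$. Set $B_0=2B_\lambda+H(y-h)+\lambda h$ and $M=(\Delta+1)(B_\kappa+B_0+c)$.
5. Choose $L\in\Gamma$, with $L>h$, so large that all the ramps and walls below exist. Set $D=3L+y$.

The *core* consists of a source $s$, a target $v$, a vertex $u_i$ for each vertex $i$ of $F$, and two vertices $e^-,e^+$ for each edge $e$ of $F$. A *schedule* is a map $\pi$ from the core to $\Gamma$ with $\pi(s)=0$ and $\pi(v)=D$. We write
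$$\pi(u_i)=L+z_i,\qquad\pi(e^-)=2L+p_e,\qquad\pi(e^+)=2L+y+q_e.$$
Each vertex $i$ and each edge $e=\{i,j\}$, with $i<j$, owns the following links.

| Owner | Link | Type | Purpose |
|---|---|---|---|
| $i$ | $s\to u_i$ | ramp of slope $\kappa$ at $L$ | charges $\kappa z_i$ |
| $i$ | $s\to u_i$ | wall at $L+h$ | $z_i\le h$ |
| $i$ | $u_i\to v$ | wall at $2L+y$ | $z_i\ge0$ |
| $e$ | $u_i\to e^-$ | wall at $L$ | $p_e\le z_i$ |
| $e$ | $u_j\to e^+$ | wall at $L+y$ | $q_e\le z_j$ |
| $e$ | $e^-\to v$ | wall at $L+y$ | $p_e\ge0$ |
| $e$ | $e^+\to v$ | wall at $L$ | $q_e\ge0$ |
| $e$ | $s\to e^-$ | ramp of slope $\lambda$ at $2L$ | charges $\lambda p_e$ |
| $e$ | $e^+\to v$ | ramp of slope $\lambda$ at $L$ | charges $-\lambda q_e$ |
| $e$ | $e^-\to e^+$ | single edge | charges $H(y+q_e-p_e)$ |

The last three links together cost about $B_0+\psi(q_e-p_e)$. Within the walls, this is least exactly at $(p_e,q_e)=(h,0)$ and $(0,h)$.

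Define the *energy* of a schedule with tolerance $\eta$ by
$$\mathcal E_\eta(\pi)=\sum_{\text{links }x\to x'}C_{x\to x'}\big(\pi(x')-\pi(x)-\eta\big).$$
Define $\mathcal E_0$ in the same way with tolerance zero. Put $W=nB_\kappa+mB_0+ck$.

**Lemma 5.** *If $\operatorname{vc}(F)\le k$, some schedule that is nondecreasing along every link has $\mathcal E_0(\pi)\le W+c\gamma n/8$. If $\operatorname{vc}(F)\ge k+\gamma n$, every schedule has $\mathcal E_\eta(\pi)\ge W+5c\gamma n/8$.*

*Proof.* Given a cover of size at most $k$, set $z_i=h$ on the cover and $z_i=0$ elsewhere. For $e=\{i,j\}$ with $i<j$, set $(p_e,q_e)=(h,0)$ if $i$ is in the cover, and $(0,h)$ otherwise. The schedule is nondecreasing along links because $L>h$ and $y\ge h$. Every wall costs at most $\zeta$, every ramp errs by at most $\zeta$, and $\psi(q_e-p_e)=0$. Thus
$$\mathcal E_0(\pi)\le W+(3n+6m)\zeta\le W+c\gamma n/8 .$$

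For the second statement, fix any schedule. Call a wall *broken* if its inequality in the table fails by more than $2\eta$. A broken wall contributes at least $M$ to $\mathcal E_\eta$. Call a vertex of $F$ *bad* if it owns a broken wall. Call an edge *bad* if it owns a broken wall or has a bad endpoint. Let
$$U=\{i:\ i\text{ is bad or }z_i\ge(1-2\beta)h\}.$$
We divide the energy so that each vertex $i$ receives at least
$$B_\kappa+(1-2\beta)c\,\mathbf 1[i\in U]-2\zeta,\tag{3}$$
and each edge $e$ receives at least
$$B_0+c\,\mathbf 1[e\cap U=\emptyset]-4\zeta.\tag{4}$$

A broken wall makes at most $\Delta+1$ vertices and edges bad. Sharing its cost among them gives each at least $B_\kappa+B_0+c$, which is enough.

A vertex that is not bad has $z_i\in[-2\eta,h+2\eta]$. It receives the cost of its ramp, which is at least $B_\kappa+\kappa(z_i-\eta)-\zeta$. This proves (3).

An edge that is not bad has $p_e,q_e\in[-2\eta,h+4\eta]$. Put $r=q_e-p_e-\eta$, so that $|r|\le h+7\eta$. The edge receives the cost of its last three links, which is at least
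$$2B_\lambda+\lambda(p_e-q_e-2\eta)-2\zeta+H(y+r)=B_0+\psi(r)-3\lambda\eta-2\zeta .$$
We always have $\psi(r)\ge-\zeta$. If $e$ has no endpoint in $U$, then $p_e,q_e<(1-2\beta)h+2\eta$. In that case $|r|\le(1-2\beta)h+5\eta\le(1-\beta)h$, and so $\psi(r)\ge c$. This proves (4).

Adding to $U$ one endpoint of each edge that it misses gives a vertex cover. Summing (3) and (4) therefore yields
$$\mathcal E_\eta(\pi)\ge nB_\kappa+mB_0+(1-2\beta)c\operatorname{vc}(F)-(2n+4m)\zeta .$$
Since $k+\gamma n\le\operatorname{vc}(F)\le n$, we have $(1-2\beta)\operatorname{vc}(F)\ge k+3\gamma n/4$. Also $(2n+4m)\zeta\le c\gamma n/8$. The bound follows. □

#### 4.3.4 From Energy to Probability

*Proof of Theorem 1(3).* If $\Gamma=\mathbb R$, fix a rational $t\in[D-\eta/2,D)$ and let $\Pi=(\eta/2)\mathbb Z\cap[0,D]$. If $\Gamma=d\mathbb Z$, fix a rational $t\in[D-d,D)$ and let $\Pi=\Gamma\cap[0,D]$. Fix an integer
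$$N\ge\frac{8(\Delta+1)\log|\Pi|}{c\gamma}.$$

To form $G$, replace each core vertex other than $s$ and $v$ by $N$ copies. Place a link between two such vertices once between every pair of their copies. Place a link incident to $s$ or $v$ exactly $N$ times at each copy of its other endpoint. Every placement of a bundle uses new interior vertices.

Each link now appears $N^2$ times. The graph $G$ is acyclic and has size $O(n)$. It has no parallel edges, since the links at $s$ and $v$ are bundles. Write $S=S(G,\{s\},v,t)$.

Suppose that $\operatorname{vc}(F)\le k$. Give each copy the value of its original under the schedule of Lemma 5. With probability $\exp(-N^2\mathcal E_0(\pi))$, every path in every link $x\to x'$ has delay at least $\pi(x')-\pi(x)$. On this event $T_v\ge D>t$. Therefore
$$-\log S\le N^2(W+c\gamma n/8).\tag{5}$$

Suppose instead that $\operatorname{vc}(F)\ge k+\gamma n$. On the event $T_v>t$, label each copy $x$ by $\min(T_x,D)$ rounded down to $\Pi$. Label $s$ by $0$ and $v$ by $D$. Call this labeling $\pi$. By the triangle inequality, every path in every link $x\to x'$ has delay at least $\pi(x')-\pi(x)-\eta$. Indeed, rounding loses at most $\eta/2$, and the label of $v$ loses at most another $\eta/2$. In the lattice case nothing is lost.

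Now fix a labeling. The probability that all these delay bounds hold is $e^{-Z}$, where $Z$ is the sum of the costs of all placed links. Choosing one copy of each core vertex, uniformly and independently, produces a schedule with expected energy $Z/N^2$. Lemma 5 gives $Z\ge N^2(W+5c\gamma n/8)$.

There are at most $|\Pi|^{N(n+2m)}\le e^{N^2c\gamma n/8}$ labelings. A union bound gives
$$-\log S\ge N^2(W+c\gamma n/2).\tag{6}$$

The bounds (5) and (6) differ by $3N^2c\gamma n/8$, which is $\Omega(|G|)$. Their midpoint is a linear form in $n,m,k$ with fixed real coefficients. Replacing these by sufficiently close fixed rationals changes the midpoint by an arbitrarily small multiple of $n$. The deadline and the finitely many bundle types are also fixed. The reduction thus runs in polynomial time without any access to $\nu$. For small enough $\gamma_\nu$, an approximation within $e^{\gamma_\nu|G|}$ distinguishes the two cases.

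Finally, add the reverse of every edge. This can only decrease $T_v$, so (6) still holds. A simple $s$–$v$ path that enters a bundle traverses one of its paths from end to end. A backward traversal of a link does not increase the schedule used for (5), so (5) still holds too. □

### 4.4 Consequences for the Original Problems

The original HSCM is of class II. Theorem 2 nevertheless applies to it when few uncertain attempts succeed in any one step.

**Corollary 1.** *Consider the HSCM with rational edge weights $w_e$ and an integer deadline in binary. Put $P_0=\prod_{e:\,w_e<1}(1-w_e)$. The survival probability has a randomized approximation scheme running in time polynomial in the input length, $1/\epsilon$ and $1/P_0$. This is an FPRAS if all $w_e\le1/2$ and $\sum_e w_e=O(\log|G|)$.*

*Proof.* Delete edges of weight $0$. If a path of at most $t$ edges of weight $1$ joins $A$ to $v$, return $0$.

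Otherwise set $X_e=1$ when $w_e=1$. For the other edges, set $X_e=1+\xi_e/\lambda_e$, where $\lambda_e=-\log(1-w_e)$ and the $\xi_e$ are independent exponentials of mean $1$. The delays $\lfloor X_e\rfloor$ are those of the HSCM. Let $\mathcal S$ be survival under the delays $\lfloor X_e\rfloor$, and let $\mathcal S'\supseteq\mathcal S$ be survival under the delays $X_e$.

With probability $P_0$, we have $\xi_e\ge\lambda_e$ on all uncertain edges. Given this event, their values $X_e-1$ have the original joint law of the $X_e$, and $\lfloor X_e\rfloor\ge X_e-1$. Hence $P(\mathcal S\mid\mathcal S')\ge P_0$.

Apply Theorem 2 with $R\ge\max(1,t\max_e\lambda_e)$ to estimate $P(\mathcal S')$. Then estimate $P(\mathcal S\mid\mathcal S')$ from $O(1/(P_0\epsilon^2))$ conditional samples, each with total variation error a small multiple of $\epsilon P_0$. □

Sections 4.5 and 6.1.2 of [TS09] concern the cost of finding a vertex of greatest marginal gain. For class I laws, this can be done with relative accuracy even when all gains are exponentially small. Let $\sigma(A,t)$ be the expected number of vertices active at time $t$.

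**Corollary 2.** *For an efficiently presented law of class I, the quantity $|V|-\sigma(A,t)$ has an FPRAS. A vertex whose marginal gain is at least $1-\epsilon$ times the greatest one can be found, with probability at least $3/4$, in time polynomial in the input length and $1/\epsilon$.*

*Proof.* The quantity $\bar\sigma(A)=|V|-\sigma(A,t)$ is a sum of survival probabilities. The gain of $u$ is $\bar\sigma(A)-\bar\sigma(A\cup\{u\})$, which is at least $S(G,A,u,t)$. So the greatest gain is at least $\bar\sigma(A)/|V|$. Estimate each $\bar\sigma(A\cup\{u\})$ with relative error $\epsilon/(2|V|)$, and choose the smallest estimate. The loss is at most $\epsilon\bar\sigma(A)/|V|$. □

### 4.5 One Positive Observation

Theorem 2 allows any number of observations that a node is inactive. It cannot be extended to one observation that a node is active, unless NP = RP. The construction below follows the idea behind the hardness of minimum-label paths [HMS07].

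**Theorem 3.** *For independent exponential delays with rates given in the input, it is NP-hard to approximate $P(T_{v'}\le1,\ T_v>t)$ within a factor $2$.*

*Proof.* Take a vertex cover instance $(F,k)$ with $m\ge1$ edges. Create vertices $c_0,\dots,c_m$, with seed $c_0$ and $v'=c_m$. For each endpoint $i$ of the $r$th edge, add a path $c_{r-1}\to x_{r,i}\to c_r$ whose edges have rate $1$. Add edges $x_{r,i}\to u_i$ and $u_i\to v$ of rate $\Lambda$. Set $t=2k+2$.

Suppose that a cover of size at most $k$ exists. For each $r$, choose an endpoint in the cover. Require both edges of its path to have delay at most $1/(2m)$, and require the other edge leaving $c_{r-1}$ to have delay above $t$. Also require $u_i\to v$ to have delay above $t$ for each $i$ in the cover. These conditions imply the event, and they hold with probability at least
$$(4m)^{-2m}e^{-tm}e^{-\Lambda tk}.$$

Suppose that no such cover exists. Condition on any delays of the rate-$1$ edges for which $T_{v'}\le1$. The vertices $x_{r,i}$ active by time $1$ name a vertex cover, so they involve at least $k+1$ indices $i$. Survival of $v$ then requires $k+1$ edge-disjoint paths $x_{r,i}\to u_i\to v$ to have delay above $t-1$. This has probability at most
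$$\big((1+\Lambda t)e^{-\Lambda(t-1)}\big)^{k+1}.$$

The ratio of the second bound to the first is $(4m)^{2m}e^{tm}\big((1+\Lambda t)e^{-\Lambda}\big)^{k+1}$. It is below $1/4$ for a polynomially large $\Lambda$. □

## 5 Examples

The table applies Definition 2 to common delay laws. In classes I and II, parameters are taken to be rational.

| Delay law | Hazard | Class |
|---|---|---|
| Exponential | constant | I |
| Uniform, Rayleigh, Weibull of shape above $1$ | increasing | I |
| Geometric (the HSCM) | constant, in steps | II |
| Two values, $1$ and $2$ | increasing, in steps | II |
| Two values, $1$ and $3$ | drops at the second step | III |
| Two values, $1$ and $\infty$ (Independent Cascade) | drops to zero | III |
| Mixture of two different exponentials | decreasing | III |
| Log-normal, power law, Weibull of shape below $1$ | eventually decreasing | III |

The exponential law lies on the boundary. Rounding it up to whole steps puts it in class II. Mixing in any amount of a second exponential puts it in class III.

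## 6 Future Work

### 6.1 The Middle Class

By Theorem 1, all efficiently presented laws of class II have the same approximation complexity for unary deadlines. An FPRAS for survival in the HSCM with weight $1/2$ would give one for all of them, and for #BIS. It remains to decide whether this class is equivalent to #BIS.

### 6.2 Bounded Degrees

In the graphs of Section 4.3, only the source and the target have unbounded degree. When all degrees are bounded and the deadline grows, a small departure from convexity might be harmless. The boundary could then depend on the degree.

### 6.3 Dependent Delays

In an epidemic with recovery, the edges leaving a node share one infectious period, so their delays are dependent. A classification of such models would need a joint version of the hazard condition.
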